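# Quasi-static Planar Sliding with Prescribed Friction Patches Is Unique for Almost Every Initial Pose

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat object dragged over a table by friction patches is studied in the quasi-static limit. For one patch and ellipsoidal limit surfaces, the instantaneous velocity is known to be unique under a rank condition. We remove that condition and prove that the entire trajectory is unique for almost every initial pose. The result allows any finite number of patches, bounded measurable hand twists, and all uniformly smooth and uniformly convex limit surfaces. These include ellipsoids and the exact Coulomb law with bounded pressure. The limit surfaces must be prescribed in time, that of the support in the object frame. For one patch with a constant twist and fixed limit surfaces, we find all exceptional initial poses. Examples show that exceptional poses occur for analytic hand motions, and that the theorem can fail when the center of pressure of the support follows the hand.

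## 1 Introduction

A finger pressed on a book can carry it along, turn it, or slip over its cover. The outcome is decided by two competing frictional contacts, one on each face of the book. A model of this competition can be used for prediction only if a given hand motion leads to a single motion of the object.

Each contact is described by its limit surface (Goyal et al., 1991). This surface is usually replaced by an ellipsoid (Howe and Cutkosky, 1996) or by a level set of a convex polynomial (Zhou et al., 2018). When the normal pressures are given, the quasi-static velocity minimizes the dissipated power (Peshkin and Sanderson, 1989; Alexander and Maddocks, 1993).

The closest work is that of Ghazaei Ardakani, Bimbo and Prattichizzo (2019). For one patch and two ellipsoids, they derived a hybrid system with sticking, pivoting and slipping modes. Their Theorems 4 and 5 show that the mode and the twist are unique whenever the difference of the two ellipsoid matrices has full rank. They also observed that certain hand twists leave the velocity undetermined when the rank drops. Later studies of top contact concern plans that maintain sticking (Yi and Fazeli, 2023; Özcan et al., 2026). For pushing, Halm and Posa (2018) proved existence of solutions in a model that includes the manipulator's feedback. To our knowledge, uniqueness of trajectories of the patch model has not been established. The rank condition is of limited help here, because it depends on the unknown pose and can be lost during a motion.

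General results on rough differential equations do not settle the question. Even a divergence-free Sobolev field can have several trajectories from each point of a set of positive measure (Brué et al., 2021). We do borrow three ideas from that theory:

- the logarithmic distance between trajectories (Crippa and De Lellis, 2008);
- a Lipschitz estimate whose coefficient is evaluated on only one of the two trajectories (Caravenna and Crippa, 2021, following a suggestion of Jabin);
- a norm that gives little weight to the singular direction (Bouchut, 2001; Ambrosio, 2004; Bohun et al., 2016; Nguyen, 2021).

The new ingredients are a sensitivity estimate and a divergence bound for frictional sliding, both uniform up to the poses where the velocity is undetermined.

Our main result, Theorem 3, gives uniqueness of the trajectory for almost every initial pose, with no rank condition. It holds for any number of patches and any bounded measurable hand twists, provided that the limit surfaces are prescribed and regular in the sense of Section 2.2. Theorem 5 identifies the exceptional poses for one patch with constant twist and fixed limit surfaces. Theorems 6 and 7 show that neither "almost" nor "prescribed" can be omitted.

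## 2 Modelling

An object lies on a table and is touched from above by $n\ge1$ patches. We work under these assumptions:

- The object is rigid and its inertia is negligible.
- The patches stay on its top face. This face and the table have uniform friction properties.
- The twist and the limit surface of each patch are given functions of time.
- The limit surface of the support, in the object frame, is a given function of time.

The limit surfaces are allowed to depend on the object's pose only in Theorems 4 and 7.

### 2.1 Summary of nomenclature

All quantities are dimensionless. We write $z^\perp$ for the rotation of $z\in\mathbb R^2$ by $\pi/2$, $\times$ for the vector product in $\mathbb R^3$, and $\hat y=y/|y|$ for a nonzero vector $y$.

| Symbol | Meaning |
|---|---|
| $q=(x,\theta)$ | object pose in $Q=\mathbb R^2\times(\mathbb R/2\pi\mathbb Z)$ |
| $Q_R$, vol | poses with $\lvert x\rvert\le R$; the measure $dx\,d\theta$ |
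| $\nu=(v,\omega)$ | twist in the fixed frame, with velocity field $\nu(z)=v+\omega z^\perp$ |
| $u_1,\dots,u_n$ | patch twists; $u_0=0$ and $U=\max_i\lvert u_i\rvert$ |
| $D_0$, $D_q$ | dissipation of the support in the object frame and in the fixed frame |
| $D_1,\dots,D_n$ | dissipations of the patches in the fixed frame |
| $P$, $V$ | total dissipated power and its set of minimizers |

### 2.2 Preliminaries

Let $J(x)(v,\omega)=(v+\omega x^\perp,\omega)$. Let $G(q)$ be $J(x)$ followed by rotation of the linear velocity through $-\theta$. An object with twist $\nu$ obeys $\dot q=J(x)\nu$, and its twist in its own frame is $G(q)\nu$.

Denote by $\exp(\eta)q$ the pose reached from $q$ in unit time with constant twist $\eta$. The map $q\mapsto\exp(\eta)q$ preserves volume. Differentiating $G$ gives

$$G(\exp(\eta)q)=G(q)e^{-\mathrm{ad}_\eta},\qquad \mathrm{ad}_\eta y=[\eta,y]:=\big((\omega_\eta v_y-\omega_yv_\eta)^\perp,\,0\big).\tag{1}$$

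In particular, $|[\eta,y]|\le|\eta\times y|$.

A contact is described by a norm $D$ on $\mathbb R^3$, the power dissipated at a given relative twist. The friction wrench at relative twist $y$ belongs to $-\partial D(y)$, and the limit surface is the boundary of $\partial D(0)$. We call $D$ *$\kappa$-regular* if it is differentiable away from $0$ and, for all unit vectors $a,b$,

$$\kappa^{-1}\le D(a)\le\kappa,\tag{R1}$$
$$|\nabla D(a)-\nabla D(b)|\le\kappa|a-b|,\tag{R2}$$
$$D(b)-\nabla D(a)\cdot b\ge\kappa^{-1}|a-b|^2.\tag{R3}$$

An invertible linear map acts on directions by a bi-Lipschitz map. Composition with it therefore preserves regularity, with a constant controlled by the norms of the map and its inverse. Thus one $\kappa$ serves for a patch that moves in a bounded region while its pressure is scaled between positive bounds.

**Proposition 1.** *The following dissipations are regular.*

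(a) *The ellipsoidal law $D(y)=(y^TA^{-1}y)^{1/2}$, with $A$ positive definite.*

(b) *The exact Coulomb law $D(y)=\int|y(z)|\,\mu(z)p(z)\,dz$, where $\mu p\ge0$ has bounded support and positive integral, and*
$$\sup_{c\in\mathbb R^2}\int\frac{\mu(z)p(z)}{|z-c|}\,dz<\infty.$$

*Proof.* See Appendix A. ∎

The last condition holds whenever $\mu p$ is bounded, as it is for uniform and Hertzian pressures.

We record some consequences of regularity. For unit $b$ and $y\ne0$ we have $|\hat y-b|\le2|y-b|$. Hence (R2) and convexity give

$$|\nabla D(y)-\nabla D(b)|\le2\kappa|y-b|,\qquad 0\le D(y)-\nabla D(b)\cdot y\le2\kappa|y-b|^2.\tag{2}$$

For $w\in\partial D(0)$ put $\psi(y)=D(y)-w\cdot y$. By (2),
$$0\le\psi(y)\le\psi(b)+(\nabla D(b)-w)\cdot(y-b)+2\kappa|y-b|^2.$$
Minimizing the right side over $y$ gives the first of the following bounds, and the second follows from it:

$$|\nabla D(b)-w|^2\le8\kappa\,\psi(b),\qquad \psi(y)\le2\psi(b)+4\kappa|y-b|^2.\tag{3}$$

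### 2.3 Force and velocity relations

Put $D_q=D_0\circ G(q)$. A twist $\nu$ is a quasi-static solution if there are wrenches with

$$w_0\in\partial D_q(\nu),\qquad w_i\in\partial D_i(\nu-u_i)\quad(1\le i\le n),\qquad \sum_{i=0}^nw_i=0.\tag{4}$$

By the sum rule for subdifferentials, this says that $\nu$ belongs to the set $V(q)$ of minimizers of

$$P(q,\nu)=D_q(\nu)+\sum_{i=1}^nD_i(\nu-u_i).$$

From now on $D_0,\dots,D_n$ are $\kappa$-regular. The set $V(q)$ is nonempty, compact and convex, and it scales linearly with $(u_1,\dots,u_n)$. Its elements satisfy $D_1(\nu-u_1)\le P(q,0)$, so

$$|\nu|\le MU,\qquad M:=1+(2n+1)\kappa^2.\tag{5}$$

For one patch and ellipsoids, (4) is the model of Ghazaei Ardakani et al. (2019). The mode is sticking if $\nu=u_1$, slipping if $\nu=0$, and pivoting otherwise.

### 2.4 Solution

We say that there is a *tie* at $q$ if $V(q)$ has more than one point. The following criterion adapts the classical collinearity argument for the Fermat–Weber problem (see Mordukhovich and Nam, 2013).

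**Theorem 2.** *There is a tie if and only if $u_i=s_ie$ for one unit vector $e$ and all $i\ge1$, and some $s\notin\{0,s_1,\dots,s_n\}$ satisfies*
$$\operatorname{sign}(s)\nabla D_q(e)+\sum_{i=1}^n\operatorname{sign}(s-s_i)\nabla D_i(e)=0.\tag{6}$$
*For one patch with twist $u\neq0$, this means $\nabla D_q(u)=\nabla D_1(u)$, and $V(q)$ is then the segment $[0,u]$.*

*Proof.* At a tie, choose distinct minimizers $\nu,\nu'$ different from every $u_i$. Each term of $P$ is affine between them. By (R3), $\nu-u_i$ and $\nu'-u_i$ are parallel. So all $u_i$, including $u_0=0$, lie on the line through $\nu$ and $\nu'$. Writing $\nu=se$ turns (4) into (6). Conversely, (6) persists under small changes of $s$, which gives a segment of solutions.

For one patch, the scalar product of (6) with $e$ shows that the two signs are opposite. This happens exactly for $s$ between $0$ and $s_1$. ∎

Let $\hat A$ and $B$ be the ellipsoid matrices of the support and the patch in a common frame. The tie condition becomes $\hat A^{-1}u=B^{-1}u$, which forces $\det(\hat A-B)=0$. This recovers the uniqueness theorems of Ghazaei Ardakani et al.

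## 3 Dynamical system

Let the data depend on $t\in[0,T]$. We call them *admissible* if:

- every $D_i(t,\cdot)$, $0\le i\le n$, is $\kappa$-regular, with one $\kappa$;
- the functions $u_i(t)$ and $D_i(t,y)$ are measurable in $t$;
- $U(t)\le1$.

Any bounded twists can be brought to the last form by changing the unit of time. No continuity is required of the hand twists, the loads or the patch shapes.

A *motion* is an absolutely continuous path such that

$$\dot q=J(x)\nu,\qquad\nu(t)\in V(t,q(t))\quad\text{for almost every }t.\tag{7}$$

Every choice of twist is allowed at a tie. Uniqueness of a motion therefore does not rely on a rule for selecting the mode.

## 4 Properties of the solution

We first treat general hand motions, and then sharpen the conclusion for a single patch.

**Theorem 3.** *For all admissible data, the following hold.*

(a) *There is a motion from every initial pose.*

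(b) *Outside a set $Z$ of volume zero, each initial pose $q_0$ has exactly one motion $X_t(q_0)$. Any motions whose initial poses tend to such a $q_0$ converge to it uniformly.*

(c) *For every $R_0$ there is $C=C(n,\kappa,R_0,T)$ such that, for all Borel sets $S\subset Q$ and $t\in[0,T]$,*
$$\operatorname{vol}\{q_0\in Q_{R_0}\setminus Z:\ X_t(q_0)\in S\}\le e^{Ct}\operatorname{vol}S.$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *With admissible data, no hand motion of finite duration brings a set of initial poses of positive volume to one exact orientation.*

This follows from (c), since the poses with a given orientation have volume zero.

The next theorem shows that a motion can branch only at a tie. It permits pressures that react to the pose.

**Theorem 4.** *Let $n=1$ and let $u(t)\ne0$ be continuous. Allow both dissipations, written in the fixed frame, to depend on $(t,q)$. On bounded sets of poses, assume that they are uniformly regular, and that their gradients on the unit sphere are continuous in $t$ and uniformly Lipschitz in $q$. Then a motion that meets no tie on $[0,T)$ is the only motion from its initial pose.*

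*Proof.* Let $\nu\in V(t,q)$, $\nu'\in V(t,q')$ and $L=|\nu'-\nu|$. The function $P(t,q,\cdot)-P(t,q',\cdot)$ has Lipschitz constant at most $C\operatorname{dist}(q,q')$. By minimality of $\nu'$,
$$P(t,q,\nu')-P(t,q,\nu)\le CL\operatorname{dist}(q,q').$$
Lemma 1(b) of Appendix B involves only one time and one pose, so it applies here. It bounds the left side from below by $c\rho L^2$, where $\rho=\min_\sigma\rho_\sigma$ is continuous in $(t,q)$. For $n=1$, $\rho$ vanishes only at ties. Along the given motion it is therefore bounded below on compact subintervals of $[0,T)$, and there $L\le C'\operatorname{dist}(q,q')$. Gronwall's inequality and continuity at $T$ finish the proof. ∎

**Theorem 5.** *Let $n=1$ and let $D_0$ be independent of time. Let the patch be carried rigidly with a constant twist $u=(v,\omega)\ne0$, so that $D_1(t,y)=D_1(e^{-t\,\mathrm{ad}_u}y)$. Write $\nabla D_1(u)=(f,m)$. An initial pose has more than one motion if and only if it is a tie and either*

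(i) *$\omega\ne0$ and $f=0$, or*

(ii) *$\omega=0$ and $f$ is parallel to $v$.*

*Proof.* Consider the relative pose $\bar q(t)=\exp(-tu)q(t)$. By (1), it moves with twist $\nu-u$, where now $\nu\in V(0,\bar q)$. All data below are those at time $0$. Define
$$\mathcal G(\bar q)=D_{\bar q}(u)-\min P(\bar q,\cdot)\ge0.$$
This gap vanishes exactly when sticking is a solution, and in particular at every tie.

Along a motion, $\mathcal G$ is Lipschitz in time. The nonnegative function $t'\mapsto P(\bar q(t'),\nu(t))-\min P(\bar q(t'),\cdot)$ vanishes at $t'=t$. So, for almost every $t$, the minimum can be differentiated with $\nu$ held fixed. By (1), $\dot{\mathcal G}=0$ if $\nu=0$, and otherwise
$$\dot{\mathcal G}=-\big(\nabla D_{\bar q}(u)-\nabla D_{\bar q}(\nu)\big)\cdot[\nu,u],\qquad\text{so}\quad|\dot{\mathcal G}|\le C|\hat u-\hat\nu|^2.$$
In the latter case (4) gives $\min P=\nabla D_{\bar q}(\nu)\cdot u$, and (R3) gives $\mathcal G\ge c|\hat u-\hat\nu|^2$. Hence $|\dot{\mathcal G}|\le C'\mathcal G$ along every motion.

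If $\mathcal G>0$ initially, no tie is ever met, and Theorem 4 gives uniqueness.

If $\mathcal G=0$ initially, it remains zero. By Theorem 2, $V$ is then $\{u\}$ or $[0,u]$ at all times. Thus $\bar q(t)=\exp(-\tau(t)u)q_0$, where $\tau(0)=0$, $0\le\dot\tau\le1$, and $\dot\tau=0$ almost everywhere away from ties. By (1), ties correspond to the roots $\tau$ of
$$e^{\tau\,\mathrm{ad}_u^T}\nabla D_{q_0}(u)=(f,m).$$
This equation is analytic in $\tau$, so its root set is discrete or all of $\mathbb R$.

A Lipschitz function has zero derivative almost everywhere on the preimage of a countable set. In the discrete case, therefore, $\tau\equiv0$. In the other case, every $\tau$ with $\tau(0)=0$ and $0\le\dot\tau\le1$ gives a motion. This case occurs exactly when $q_0$ is a tie and $\mathrm{ad}_u^T(f,m)=0$. The last equation reads $\omega f=0$ and $f\cdot v^\perp=0$. ∎

**Corollary 2.** *Consider one patch, with both contacts as in Proposition 1(b) and both pressures fixed in their own frames. Suppose that the contacts have different values of $\int\mu p\,dz$, and that the largest pure couples they can transmit also differ. Then every hand twist with finitely many constant pieces produces exactly one motion from every initial pose.*

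*Proof.* Apply Theorem 5 to each piece with $u\ne0$. A tie of type (i) makes the two couples equal, and a tie of type (ii) makes the two integrals equal. ∎

## 5 Examples of branching

### 5.1 A spinning finger

**Theorem 6.** *There are admissible data, analytic in time, with one patch and ellipsoidal limit surfaces, for which an initial pose with $\det(\hat A-B)\neq0$ has two motions.*

*Proof.* Take $A=I$ in the object frame, and $B=\operatorname{diag}(\frac12,\frac12,\frac13)$ about the patch center $x_h(t)=(-1,t)$. Let the hand spin at unit rate, for $-1\le t\le1$. Time can be shifted and rescaled afterwards.

Suppose that the object rests at $q=0$. The slipping patch exerts the wrench $(0,2,3)/\sqrt5$ about $x_h$, which is $(0,2,1)/\sqrt5$ about the origin. This lies on the limit surface of the support, so rest is a motion. Along it $\hat A=J(x_h)J(x_h)^T$, and $\det(\hat A-B)=-t^2/6$ is nonzero at $t=-1$.

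Alternatively, let the object rest until $t=0$ and stick afterwards, so that $x=x_h+(\cos t,\sin t)$ and $\theta=t$. Put $c=\cos t$. The required wrench has squared force $(2+2c)/(3+2c)$, and squared moment $(2+c)^2/(3+2c)$ about $x_h$. The patch can supply it if
$$(1+c)+\tfrac13(2+c)^2\le3+2c.$$
This is equivalent to $c\le1$, so the second path is also a motion. ∎

### 5.2 Effect of normal forces

Pressing on the object moves the center of pressure (COP) of the support toward the hand. Ghazaei Ardakani et al. (2019) model this by centering the support ellipsoid at $(1-s)x+sx_h$, for a load-dependent fraction $s$. Theorems 2 and 4 cover this model. Theorem 3 does not extend to it, however small $s$ is.

**Theorem 7.** *Fix $s\in(0,1)$, and let the support have matrix $I$ about the shifted COP. There are a bounded hand twist and a prescribed patch, switching countably often among three ellipsoids, such that every pose in a nonempty open set has a continuum of motions.*

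*Proof.* See Appendix C. ∎

## 6 Discussion

The mechanism behind Theorem 3 is a cancellation. Near a tie, the twist is extremely sensitive to a change of wrench, and this sensitivity is a symmetric matrix. Moving the object transports the support wrench rigidly, and this change is a skew matrix applied to the displacement. The product has zero trace, so the singular part of the velocity gradient does not compress volume. A COP that follows the hand breaks the skew symmetry, and Theorem 7 exploits the resulting compression.

Some regularity of the limit surfaces is also necessary. Take $D_0(y)=|y|$ and the decoupled patch law $D_1(y)=|y(x_h)|+|\omega_y|$, with the hand translating at a constant unit velocity $v$. Every fraction of the hand twist solves (4) when $|(x-x_h)^\perp\cdot v|<1$, and these twists preserve the inequality. Uniqueness then fails on an open set.

Point and line contacts are not covered by Theorem 3. The construction in Theorem 7 uses infinitely many changes of the patch. We do not know whether almost-everywhere uniqueness holds with a shifted COP and smooth data.

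## 7 Conclusion

For prescribed regular limit surfaces, quasi-static sliding under any number of patches has a unique trajectory from almost every initial pose. Neither the ellipsoidal approximation nor a rank condition is needed. For one patch with constant twist and fixed limit surfaces, the only exceptions are a spin with exactly matched couples and a translation with exactly matched forces on a common line. Pressures that react to the pose, under smooth inputs, are left for future work.

## A Proof of Proposition 1

The Euclidean norm is regular, because $1-a\cdot b=|a-b|^2/2$ for unit vectors. A linear change of variables gives (a).

For (b), write $d\lambda=\mu p\,dz$. A nonzero twist field vanishes at no more than one point. Hence $D$ is a norm, which gives (R1). By dominated convergence,
$$\nabla D(a)\cdot y=\int n_a(z)\cdot y(z)\,d\lambda,\qquad n_a(z)=a(z)/|a(z)|.$$

The integral $\int|a(z)|^{-1}d\lambda$ is bounded uniformly over unit $a$. Indeed, if $|\omega_a|$ is below a fixed threshold, then $|a(z)|\ge1/2$ on the support. Otherwise $|a(z)|=|\omega_a||z-c|$ for some $c$, and the hypothesis applies. Since $|n_a-n_b|\le2|a(z)-b(z)|/|a(z)|$, (R2) follows.

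Finally,
$$D(b)-\nabla D(a)\cdot b\ge\int\frac{(n_a^\perp\cdot b(z))^2}{2|b(z)|}\,d\lambda\ge c\int\big(a(z)^\perp\cdot b(z)\big)^2d\lambda.$$
Here $a(z)^\perp\cdot b(z)=v_a^\perp\cdot v_b+(\omega_bv_a-\omega_av_b)\cdot z$. Up to order and sign, its three coefficients are the components of $a\times b$. The functions $1,z_1,z_2$ are independent in $L^2(\lambda)$, so the last integral is at least $c'|a\times b|^2$. This proves (R3) when $a\cdot b\ge0$. On the compact set $a\cdot b\le0$, the left side is continuous and positive, its value at $b=-a$ being $2D(a)$. So (R3) holds there too. ∎

## B Proof of Theorem 3

Fix $R_0$ and put $R=R_0+MT$. By (5), motions from $Q_{R_0}$ stay in $Q_R$. The norms $D_q$ are uniformly regular on $Q_{R+1}$. The symbol $\lesssim$ hides constants that depend only on $n$, $\kappa$ and $R$. We often use $\min_\pm|a\mp b|\le\sqrt2\,|a\times b|$ for unit vectors.

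### B.1 Sensitivity of the twist

Fix a time with $U=1$, and let $e=u_j$ be the first patch twist of length one. For $\sigma\in\{\pm1\}^n$ define
$$W(q)=\nabla D_q(e),\qquad w^\sigma=\sum_{i=1}^n\sigma_i\nabla D_i(e),\qquad z_\sigma=W-w^\sigma,$$
$$\rho_\sigma=|e\cdot z_\sigma|+|z_\sigma|^2,\qquad a_\sigma=|\mathrm{ad}_e^Tw^\sigma|,\qquad h=\max_\sigma\Big(1+\frac1{\sqrt{\rho_\sigma}}+\frac{a_\sigma}{\rho_\sigma}\Big).$$
Set $h=\infty$ where some $\rho_\sigma$ vanishes. The numbers $a_\sigma\le n\kappa$ do not depend on $q$.

**Lemma 1.** *Let $q\in Q_R$, $\nu\in V(q)$, and $\nu'=\nu+Ld$ with $L>0$, $|d|=1$, $|\nu'|\le M$. Put $E=P(q,\nu')-P(q,\nu)$ and $\beta=\sqrt E/L$. Then*

(a) *$|d\times e|\lesssim\beta$;*

(b) *$\rho_\sigma(q)\lesssim\beta^2$ for some $\sigma$;*

(c) *$\int_0^L|b_\tau\times d|^2d\tau\lesssim L\beta^2$, where $b_\tau$ is the direction of $\nu+\tau d$.*

*Proof.* In this proof the index $0$ refers to $D_q$. Take $w_i$ from (4), and put
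$$y_i=\nu-u_i,\qquad y_i'=\nu'-u_i,\qquad\psi_i(y)=D_i(y)-w_i\cdot y\ge0.$$
Since $\psi_i(y_i)=0$ and $\sum w_i=0$, we have $E=\sum_i\psi_i(y_i')$. If $y_i$ and $y_i'$ are nonzero, (R3) gives
$$|y_i'|\,|\hat y_i'-\hat y_i|^2\lesssim E.\tag{8}$$
All these vectors are bounded, so $L|\hat y_i\times d|=|\hat y_i\times y_i'|\lesssim\sqrt E$. This bound also holds when $y_i'=0\neq y_i$. As $e=y_0-y_j$, (a) follows.

We claim that for each $i$ there is a sign $s_i$ with $\psi_i(s_ie)\lesssim\beta^2$. If $y_i\ne0$, then $\psi_i(\hat y_i)=0$ and $|\hat y_i-s_ie|\lesssim\beta$ for a suitable sign. If $y_i=0$, then $\psi_i(d)\le E/L\lesssim\beta^2$ and $|d-s_ie|\lesssim\beta$. In both cases (3) proves the claim. It also gives
$$|s_i\nabla D_i(e)-w_i|\lesssim\beta,\qquad|e\cdot(s_i\nabla D_i(e)-w_i)|=\psi_i(s_ie)\lesssim\beta^2.$$
Summing over $i$ proves (b), with $\sigma_i=-s_0s_i$.

For (c), let $\ell=|\nu\times d|$ be the distance from the origin to the line through $\nu$ and $\nu'$. If $\ell=0$, the integral vanishes. Otherwise $|b_\tau\times d|=\ell/|\nu+\tau d|$, and $b_\tau$ turns at the rate $\ell/|\nu+\tau d|^2$. The integral therefore equals $\ell\gamma$, where $\gamma$ is the angle between $\nu$ and $\nu'$. By (8),
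$$L\ell\gamma=|\nu\times\nu'|\,\gamma\le|\nu||\nu'|\gamma^2\lesssim E.\qquad∎$$

**Lemma 2.** *Let $q\in Q_R$ with $h=h(q)<\infty$, and let $q'=\exp(\eta)q$ with $|\eta|\le1$. For all $\nu\in V(q)$ and $\nu'\in V(q')$,*
$$|\nu'-\nu|\lesssim\sqrt h\,|\eta|+h\,|\eta\times e|,\qquad|(\nu'-\nu)\times e|\lesssim\sqrt h\,|\eta|.\tag{9}$$

*Proof.* Assume $\nu'\ne\nu$ and keep the notation of Lemma 1. Put
$$\Delta=|\eta|,\quad\Delta_\perp=|\eta\times e|,\quad\Theta=e^{-\mathrm{ad}_\eta},\quad\varphi=D_q-D_{q'}=D_q-D_q\circ\Theta.$$
Minimality of $\nu'$ gives $E\le\varphi(\nu')-\varphi(\nu)$. For a unit vector $b$,
$$\nabla\varphi(b)=(I-\Theta)^T\nabla D_q(b)+\Theta^T\big(\nabla D_q(b)-\nabla D_q(\Theta b)\big).$$
Apply (2) to the last term, and then compare $b$ with the nearer of $\pm e$. This yields
$$|\nabla\varphi(b)|\lesssim m+\Delta|b\times e|,\qquad m:=|(I-\Theta)^TW|+|(I-\Theta)e|.\tag{10}$$

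Let $\vartheta=|b\times d|+|d\times e|$, so that $|b\times e|\lesssim\vartheta$. The function $\varphi$ is even. Integrating (10) along the arc from $b$ to the nearer of $\pm e$ gives $|\varphi(b)-\varphi(e)|\lesssim m\vartheta+\Delta\vartheta^2$. Since $\nabla\varphi(b)\cdot b=\varphi(b)$ and $\min_\pm|d\mp b|\lesssim\vartheta$, we get
$$|\nabla\varphi(b)\cdot d|\lesssim|\varphi(e)|+m\vartheta+\Delta\vartheta^2.$$
Take $b=b_\tau$ and integrate over $[0,L]$. Lemma 1(a,c) and the Cauchy–Schwarz inequality give
$$E\le C\big(L|\varphi(e)|+m\sqrt E+\Delta E/L\big).$$
If $L\le2C\Delta$, then (9) holds because $h\ge1$. Otherwise the last term can be absorbed, and
$$E\lesssim L|\varphi(e)|+m\sqrt E.\tag{11}$$

Next put $a=|\mathrm{ad}_e^TW|\lesssim1$. Splitting $\eta$ into parts along and across $e$ shows that
$$|[\eta,e]|\le\Delta_\perp,\qquad|W\cdot[\eta,e]|\le a\Delta_\perp,\qquad|\mathrm{ad}_\eta^TW|\lesssim a\Delta+\Delta_\perp.$$
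The exponential series gives $I-\Theta=\mathrm{ad}_\eta-\mathrm{ad}_\eta\,\Sigma\,\mathrm{ad}_\eta$, where $\|\Sigma\|\le1$. Consequently $m\lesssim a\Delta+\Delta_\perp$ and, by (2),
$$|\varphi(e)|\lesssim|W\cdot(I-\Theta)e|+|(I-\Theta)e|^2\lesssim a\Delta_\perp+\Delta_\perp^2.$$

Let $\rho=\rho_\sigma(q)$ be given by Lemma 1(b). Then $L\lesssim\min(1,\sqrt{E/\rho})$, and (11) implies
$$\sqrt E\lesssim(1+a/\sqrt\rho)\,\Delta_\perp+a\Delta.$$
From $a\le a_\sigma+\sqrt\rho$ we obtain
$$a/\sqrt\rho\lesssim\sqrt h,\qquad(1+a/\sqrt\rho)/\sqrt\rho\le2h.$$
The first bound in (9) now follows from $L\lesssim\sqrt{E/\rho}$. The second follows from $L|d\times e|\lesssim\sqrt E$. ∎

**Lemma 3.** *For all $\lambda>0$, $\operatorname{vol}\{q\in Q_R:h(q)>\lambda\}\lesssim1/\lambda$.*

*Proof.* We first show that for every $w\in\mathbb R^3$ and $r>0$,
$$\operatorname{vol}\{q\in Q_{R+1}:|W(q)-w|\le r\}\lesssim r.\tag{12}$$
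It suffices to bound the area of each section with fixed $\theta$. Write
$$e=(v,\omega),\qquad y_x=(v+\omega x^\perp,\omega),\qquad\nabla D_{(0,\theta)}(y_x)=(f(x),g(x)).$$
Then $W=(f,\,g+f\cdot x^\perp)$, and $|y_x|$ is bounded above and away from zero. By (R2), $f$ and $g$ have Lipschitz constants $\lesssim|\omega|$. Also $f(0)\cdot v\ge\kappa^{-1}-\kappa|\omega|$.

Hence there is $\omega_0=\omega_0(\kappa,R)>0$ with the following property. If $|\omega|\le\omega_0$, then $|f(0)|\ge1/(2\kappa)$, and the third component of $W$ is $f(0)\cdot x^\perp$ plus a function with Lipschitz constant at most $1/(4\kappa)$. This component increases at rate at least $1/(4\kappa)$ in a fixed direction, and (12) follows.

If $|\omega|>\omega_0$, two applications of (R3) give
$$\omega\,(f(x)-f(x'))\cdot(x-x')^\perp\gtrsim|\hat y_x-\hat y_{x'}|^2\gtrsim|y_x\times y_{x'}|^2\ge\omega^4|x-x'|^2.$$
The section then has diameter $\lesssim\min(r,1)$, and (12) follows again.

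Now fix $\sigma$ and omit it from $z$, $\rho$ and $a$. Since $\rho\ge|z|^2$, (12) gives the required bound for the term $1/\sqrt\rho$. It also handles $a/\rho$ in the region $|z|\ge a/4$, where $a/\rho\le4/|z|$. For $a>0$, it remains to bound the volume of
$$S=\{q\in Q_R:\ |z|<a/4,\ |e\cdot z|<a/\lambda\}.$$

Let $\zeta=\mathrm{ad}_e^Tw^\sigma/a$, a unit twist. Along the flow $q\mapsto\exp(\tau\zeta)q$, the function $W$ is Lipschitz by (10), and (1) gives
$$\frac d{d\tau}(e\cdot z)=\mathrm{ad}_e^TW\cdot\zeta\ge a-|z|.$$
Choose $\ell=ca\le1$, with $c=c(n,\kappa,R)>0$ so small that $|z|\le a/2$ within flow time $\ell$ of $S$. For a pose $q$, let
$$I(q)=\{\tau\in[0,\ell]:\exp(\tau\zeta)q\in S\}.$$
If $I(q)$ is nonempty, then $q\in Q_{R+1}$, $|z(q)|\le a/2$, and $e\cdot z$ increases at rate at least $a/2$ throughout $[0,\ell]$. Thus $I(q)$ has measure at most $4/\lambda$. The flow preserves volume, so by (12),
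$$\ell\operatorname{vol}S=\int|I(q)|\,dq\lesssim a/\lambda.$$
Dividing by $\ell=ca$ and summing over $\sigma$ completes the proof. ∎

At times with $0<U<1$, define $e$ and $h$ from the twists $u_i/U$. Then (9) remains true by scaling. If $U=0$, take a fixed unit vector $e$ and $h=1$. The resulting functions $e(t)$ and $h(t,q)$ are measurable. Lemma 3 gives, for every $t$ and $0<\varepsilon<1$,
$$\int_{Q_R}\sqrt h\,dq\lesssim1,\qquad\int_{Q_R}\min(h,1/\varepsilon)\,dq\lesssim1+\log(1/\varepsilon).\tag{13}$$

### B.2 Divergence of a smoothed system

For $0<\delta\le1$, let $D_i^\delta$ be the convolution of $D_i$ with an even, nonnegative, standard mollifier of radius $\delta$. Then $D_i\le D_i^\delta\le D_i+\kappa\delta$. Let $\nu^\delta(t,q)$ be the unique minimizer of
$$D_0^\delta(G(q)\nu)+\Phi(\nu),\qquad\Phi(\nu)=\sum_{i=1}^nD_i^\delta(\nu-u_i)+\delta|\nu|^2.$$
Comparison with $\nu=0$ gives $|\nu^\delta|\le M$. The minimizer is measurable in $t$. By the implicit function theorem it is smooth in $q$, with local bounds that are uniform in $t$ for fixed $\delta$. Therefore $\dot q=J(x)\nu^\delta$ has a flow of diffeomorphisms $X_t^\delta$.

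**Lemma 4.** *On $Q_R$, $|\operatorname{div}(J\nu^\delta)|\lesssim1$, uniformly in $t$ and $\delta$.*

*Proof.* Write $\nu=\nu^\delta$. Let $w$ and $N$ be the gradient and Hessian of $D_0^\delta\circ G(q)$ at $\nu$. Put $H=N+\nabla^2\Phi(\nu)$, so that $H\succ N\succeq0$. Let $\Lambda\eta$ be the derivative of $\nu$ along $\exp(\tau\eta)q$. The fields $J(x)\eta$ with constant $\eta$ have zero divergence, so $\operatorname{div}(J\nu)=\operatorname{tr}\Lambda$.

Differentiating the equation $w+\nabla\Phi(\nu)=0$ with the help of (1) gives
$$H\Lambda\eta=\mathrm{ad}_\eta^Tw-N[\nu,\eta].$$
The map $\eta\mapsto\mathrm{ad}_\eta^Tw$ is skew, because $\zeta\cdot\mathrm{ad}_\eta^Tw=w\cdot[\eta,\zeta]$. Its product with the symmetric matrix $H^{-1}$ has zero trace. With an $H$-orthonormal basis $b_1,b_2,b_3$, we are left with
$$\operatorname{tr}\Lambda=-\sum_kb_k^TN[\nu,b_k].\tag{14}$$

By (R2) and (R3), for almost every $y$ and all $\xi$,
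$$|y\times\xi|^2/|y|^3\lesssim\xi^T\nabla^2D_0(y)\,\xi\lesssim|\xi|^2/|y|.$$
This Hessian is also the distributional one, since $\nabla D_0$ is bounded and is locally Lipschitz off one point of $\mathbb R^3$. Convolve these inequalities, using Jensen's inequality on the left and local integrability of $1/|y|$ on the right. After composition with $G(q)$ we obtain
$$\frac{|\nu\times\xi|^2}{(|\nu|+\delta)^3}\lesssim\xi^TN\xi\lesssim\frac{|\xi|^2}{|\nu|+\delta}.$$
Hence $[\nu,\xi]^TN[\nu,\xi]\lesssim(|\nu|+\delta)^2\,\xi^TN\xi$. The Cauchy–Schwarz inequality for $N$ bounds each term of (14) by a constant times $b_k^TNb_k\le1$. ∎

### B.3 Existence and a measure on motions

All motions and smoothed trajectories from $Q_{R_0}$ lie in one compact set of uniformly Lipschitz paths in $Q_R$.

We claim that a uniform limit $q$ of motions, or of smoothed trajectories with $\delta\to0$, is a motion. The twists $\nu_k$ of the approximating paths converge weakly in $L^2$ to the twist $\nu$ of $q$. For each fixed $y$ we have $P(t,q,\nu_k)\le P(t,q,y)+o(1)$, uniformly for almost every $t$. Convex integral functionals are weakly lower semicontinuous, so on every time interval $I$,
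$$\int_IP(t,q,\nu)\,dt\le\int_IP(t,q,y)\,dt.$$
Letting $y$ range over a countable dense set proves the claim. This gives part (a), and also the convergence statement in (b) at every pose with a unique motion.

Push the volume on $Q_{R_0}$ forward to path space by the smoothed flows. Let $\pi$ be a weak limit of these measures along a sequence $\delta\to0$. Each path in its support is a limit of smoothed trajectories, and hence a motion. The law of $q(0)$ under $\pi$ is the volume on $Q_{R_0}$. Lemma 4 and Liouville's formula give a density bound that passes to the limit:
$$\pi\{q(t)\in S\}\le e^{Ct}\operatorname{vol}S.\tag{15}$$

### B.4 Uniqueness

For sufficiently close poses $q,q'\in Q_R$ there is a small twist $\eta(q,q')$, smooth in both arguments, with $q'=\exp(\eta)q$. Its length is comparable to $\operatorname{dist}(q,q')$. If the poses move with bounded twists $\nu$ and $\nu'$, then
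$$\dot\eta=\nu'-\nu+O(|\eta|),\tag{16}$$
because $\dot\eta$ is a smooth function of $(q,q',\nu,\nu')$ that equals $\nu'-\nu$ when $q=q'$.

Fix $r>0$ so small that $\eta$ is defined and $|\eta|\le1$ up to distance $r$. Let $\Gamma_r$ be the set of motions $q$ from $Q_{R_0}$ for which some motion $q'$ has $q'(0)=q(0)$ and $\max_t\operatorname{dist}(q,q')\ge r$. It is compact by B.3. We show that $\pi(\Gamma_r)=0$.

Fix $\alpha\in(0,1)$. Choose a step function $\bar e(t)$ with unit values such that $\int_0^T|e-\bar e|\,dt\le\alpha^2$, and let $k$ be its number of jumps. Define
$$\|\eta\|_t=\alpha|\eta|+|\eta\times\bar e(t)|,\qquad\gamma(t)=\alpha+|e(t)-\bar e(t)|\in[\alpha,3].$$
Then
$$|\eta|\le\frac{\|\eta\|_t}\alpha,\qquad|\eta\times e|\le\frac\gamma\alpha\|\eta\|_t,\qquad\int_0^T\frac{\gamma^2}\alpha\,dt\le(2T+4)\alpha.\tag{17}$$

Take $q\in\Gamma_r$ and a corresponding $q'$, and follow them until their distance first equals $r$. We have
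$$\|\nu'-\nu\|_t\le\gamma|\nu'-\nu|+|(\nu'-\nu)\times e|,\qquad|\nu'-\nu|\le2M.$$
Together with (9), (16) and (17), this gives, almost everywhere between the jumps,
$$\frac d{dt}\|\eta\|_t\lesssim\frac{\sqrt h}\alpha\|\eta\|_t+\frac{\gamma^2}\alpha\min\big(1,h\|\eta\|_t\big),\qquad h=h(t,q(t)).$$
Here we may assume that $h(t,q(t))<\infty$ for almost every $t$, since by (13) and (15) this holds for $\pi$-almost every $q$.

For $0<\varepsilon<1$, the quantity $\log(1+\|\eta\|_t/\varepsilon)$ starts at zero. It increases by at most $\log(2/\alpha)$ at each jump of $\bar e$. Therefore
$$\log\Big(1+\frac{c\alpha r}\varepsilon\Big)\le k\log\frac2\alpha+C\int_0^T\Big(\frac{\sqrt h}\alpha+\frac{\gamma^2}\alpha\min(h,1/\varepsilon)\Big)dt.$$
The right side involves only $q$, so no assumption on the competing motion $q'$ is needed. Integrate over $\Gamma_r$ with respect to $\pi$. By (13), (15) and (17),
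$$\pi(\Gamma_r)\log\Big(1+\frac{c\alpha r}\varepsilon\Big)\le C_1+C_2\,\alpha\log\frac1\varepsilon,$$
where $C_1$ is independent of $\varepsilon$, and $C_2$ is independent of both $\varepsilon$ and $\alpha$. Letting $\varepsilon\to0$ gives $\pi(\Gamma_r)\le C_2\alpha$. Letting $\alpha\to0$ gives $\pi(\Gamma_r)=0$.

Let $Z$ be the set of initial poses with more than one motion. The set $Z\cap Q_{R_0}$ is Borel, being the union of the sets of initial poses of the compact sets $\Gamma_{1/j}$, for large $j$. Every motion starting in it belongs to some $\Gamma_{1/j}$. Hence
$$\operatorname{vol}(Z\cap Q_{R_0})=\pi\{q(0)\in Z\}=0.$$
As $R_0$ is arbitrary, (b) is proved. The measure $\pi$ is now the image of volume under the unique motions, and (15) is statement (c). ∎

## C Proof of Theorem 7

Refer twists and wrenches to the patch center $x_h$, and let $r=(1-s)(x-x_h)$ be the position of the shifted COP. The support dissipation is
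$$N_r(v,\omega)=(|v+\omega r^\perp|^2+\omega^2)^{1/2}.$$
If the object has twist $(v,\omega)$, then
$$\dot r=(1-s)(v-\dot x_h)+\omega r^\perp.\tag{18}$$
The angle $\theta$ does not enter, and is found by integration.

In each stage below, (18) is a differential inclusion whose right side is locally bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has a solution from every point, which can be continued while it remains bounded (Filippov, 1988, §7). We construct an input that collapses a disc of values of $r$ to one point.

**Translations.** Take a spherical patch law with $D_1\le N_r/2$ throughout the bounded region used. The object then rests, and $\dot r=-(1-s)\dot x_h$. So all values of $r$ can be translated by any given vector of length $O(\ell)$ in time $O(\ell)$.

**Two ties.** Choose $b>0$ so small that $cb<1$, where $c=sb/(2(1-s))$. Let $r_*=(0,-b)$, so that $r_*^\perp=(b,0)$. For either of the orthogonal vectors $g=-c(1,\pm1)$, put $v_*=g-r_*^\perp$ and $e=(v_*,1)$. With $N=N_{r_*}(e)$ we have
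$$N\,\nabla N_{r_*}(e)=(g,\,1-cb),\qquad g\cdot v_*=2c^2+cb>0.$$
There is therefore a symmetric positive definite $2\times2$ matrix $K$ with $Kv_*=g$. Prescribe the patch by $B^{-1}=\operatorname{diag}(K,1-cb)$ about $x_h$, with axes of fixed orientation. By Theorem 2, $r_*$ is a tie for the hand twists $\iota e$, $\iota=\pm1$.

The gradient of $r\mapsto N_r(e)$ at $r_*$ is $-g^\perp/N$. Let $d$ be its direction. At $r_*$, the velocities (18) for sticking and for slipping are
$$b_0=\iota r_*^\perp,\qquad b_1=-\iota(1-s)v_*.$$
Direct calculation gives
$$d\cdot b_1=(1-s)\,d\cdot b_0\ne0,\qquad g\cdot(b_0-b_1)=\iota\big(2(1-s)c^2-scb\big)=0.\tag{19}$$
Choose $\iota$ so that $d\cdot b_0>0$.

**Crossing a tie.** Let a star denote the dual norm. Slipping is a solution if $N_r^*(\nabla D_1(e))\le1$, and sticking is a solution if $D_1^*(\nabla N_r(e))\le1$. A strict inequality excludes a tie. Both left sides are smooth in $r$ and equal $1$ at $r_*$.

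At the common wrench, both dual norms have gradient $e/N$. Differentiating the identities $N_r^*(\nabla N_r(e))=1$ and $e\cdot\nabla N_r(e)=N_r(e)$ then shows that the two left sides have gradients $g^\perp/N^2$ and $-g^\perp/N^2$, respectively, at $r_*$.

Rescale by $r=r_*+\ell\xi$ and $t=\ell\tau$, and let $\ell\to0$ with $\xi$ in a bounded set. For each fixed $\varepsilon>0$, the velocity $d\xi/d\tau$ tends uniformly to $b_0$ on $d\cdot\xi\le-\varepsilon$, and to $b_1$ on $d\cdot\xi\ge\varepsilon$. By upper semicontinuity, it is everywhere within $o(1)$ of the segment $[b_0,b_1]$. Every motion therefore crosses the remaining strip in rescaled time $O(\varepsilon)$.

Start from a compact subset of $d\cdot\xi<0$, and run for a fixed rescaled time long enough for all its points to cross. By (19), the crossing multiplies the normal speed by $1-s$ and leaves the tangential speed unchanged. The endpoints thus converge, uniformly over initial points and motions, to an affine function of $\xi$ with linear part $I-s\,dd^T$.

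**Collapse and reversal.** Perform the crossings for the two choices of $g$ in succession. Insert translations to position the set before each crossing and to recenter it at the end. The two vectors $d$ are orthogonal, so the limiting map of this cycle is $\xi\mapsto(1-s)\xi$.

Hence there is $\ell_0>0$ such that, for $\ell\le\ell_0$, a cycle of duration $C\ell$ takes every motion starting in $|r-r_*|\le\ell$ into $|r-r_*|\le(1-s/2)\ell$. Concatenate the cycles with $\ell=(1-s/2)^j\ell_0$, $j\ge0$. Their total duration is finite and the twists are bounded. Every motion from the disc $|r-r_*|<\ell_0$ ends at $r_*$.

Now run the input backward. Since the dissipations are even, the time reversal of any solution of (18) is a solution for the reversed input. Every point of the disc can therefore be reached from $r_*$. Under the combined input, each initial pose with $|r-r_*|<\ell_0$ has motions ending at every point of that disc. ∎
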